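\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\>{\rangle}
\def\<{\langle}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cW{\mathcal{W}}
\allowdisplaybreaks

\begin{document}

\title{Volume Sampling a Row Basis of a Complex Matrix Takes $\Theta(r^{3/2}\kappa)$ Quantum State-Preparation Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
To read out the solution of a quantum algorithm in a basis of rows of its input matrix, one must first choose the basis. A standard way to get a well-conditioned one is volume sampling, which picks $r$ rows of a rank-$r$ matrix with probability proportional to their Gram determinant. We determine the quantum query complexity of this task when $r$ is known and the matrix is accessed through black-box oracles that prepare its rows and its row norms. An exact sample takes $O(r^{3/2}\kappa)$ expected queries, where $\kappa$ is the condition number. Our main contribution is the matching lower bound: for complex matrices, $\kappa\geq2$ and large $r$, every algorithm needs $\Omega(r^{3/2}\kappa)$ queries, even if a sufficiently small constant error in total variation is allowed. The proof inserts anticommuting operators into the algorithm and uses the Capelli identity to show that fewer queries cannot reproduce the distribution of the singular values of the selected rows. Classical algorithms with sample-and-query access need $\Omega(r^2)$ queries at constant $\kappa$ and small constant error, so the task has a provable quantum speed-up with classical output. We give applications to state read-out and to determinantal point processes.
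\end{abstract}

\maketitle

\section{Introduction}

Quantum algorithms for linear algebra usually return their answer as a quantum state, and general tomography of that state has a cost that grows with its dimension. Zhang, Hsieh, Liu, and Tao~\cite{zhang} observed that the answer often lies in the row space of the input matrix $A$. If $A$ has rank $r$, the answer is then described by $r$ row indices and $r$ coefficients. They select the rows by a quantum Gram-Schmidt process, which uses $O(r^{27}\kappa^{14r})$ queries to state-preparation oracles built from quantum random access memory (QRAM). Here $\kappa$ is the ratio of the largest to the smallest nonzero singular value of $A$. They asked whether the read-out can be made polynomial in both $r$ and $\kappa$.

Their process draws each new row with probability proportional to its squared distance from the span of the earlier ones. When $\kappa=1$, the resulting set has the \emph{volume sampling} distribution~\cite{hough,drvw}
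\begin{equation}\label{eq_volume}
\pi_k(S)=\frac{\det(A_SA_S^\dag)}{\sum_{|S'|=k}\det(A_{S'}A_{S'}^\dag)},\qquad |S|=k,
\end{equation}
with $k=r$, where $A_S$ consists of the rows indexed by $S$. For $\kappa>1$ the two distributions can differ, and the guarantee in Ref.~\cite{zhang} deteriorates exponentially with $r$. A basis drawn from $\pi_r$, by contrast, is likely to have condition number polynomial in $r$ and $\kappa$. The distribution $\pi_r$ is also called a projection determinantal point process (DPP), and $\pi_k$ is called a $k$-DPP. These distributions are widely used in subset selection, regression, and machine learning~\cite{kulesza,derezinski}, and they describe the positions of free fermions~\cite{macchi}.

The cost of sampling them has been studied at length. After preprocessing, Anari, Liu, and Vuong~\cite{alv} draw each approximate sample of a $k$-DPP in classical time $\tilde O(k^\omega)$, where $\omega\geq2$ is the exponent of matrix multiplication. They suggest that this may be optimal, since it is the cost of evaluating one determinant. The quantum circuits of Refs.~\cite{kp,bff} start from a classically orthogonalized matrix. Fanuel and Bardenet~\cite{fb} remove that step at the price of an acceptance probability that can be exponentially small. To our knowledge, no quantum lower bound superlinear in the size of the sample was known for well-conditioned inputs.

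In this work we settle the query complexity of sampling $\pi_r$ with the oracles of Ref.~\cite{zhang}, treated as black boxes and extended to complex matrices. The upper bound is as follows.

\begin{theorem}\label{thm_upper}
For every $A\in\C^{m\times d}$ of known rank $r$, an exact sample from $\pi_r$ can be drawn with an expected number
\[
O(r\|A\|_F/\sigma_r)\leq O(r^{3/2}\kappa)
\]
of queries to the oracles in Eqs.~(\ref{eq_V}) and (\ref{eq_U}). Here $\sigma_r$ is the smallest nonzero singular value of $A$. The algorithm does not need to know $\kappa$.
\end{theorem}

The sampler lets Pauli exclusion do the orthogonalization. It grows a Slater determinant one particle at a time. Recursive symmetrization and antisymmetrization appear in Refs.~\cite{barenco,rule}. The closest work is that of Bene Watts \emph{et al.}~\cite{watts}, who use the same kind of growth measurement to build the antisymmetric state on the support of an unknown mixed state from copies. Our sampler applies amplitude amplification to this measurement.

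\medskip
\textit{Main Result.} The sampler is optimal in both parameters, up to a constant factor.

\begin{theorem}\label{thm_lower}
There are absolute constants $\epsilon_0,c_0,r_0>0$ such that the following holds for all $r\geq r_0$ and $\kappa\geq2$. Suppose that a quantum algorithm with black-box access to the oracles in Eqs.~(\ref{eq_V}) and (\ref{eq_U}) samples within total variation distance $\epsilon_0$ of $\pi_r$ for every complex matrix of rank $r$ and condition number at most $\kappa$. Then it makes at least $c_0r^{3/2}\kappa$ queries on some such matrix with $O(r)$ rows and $r$ columns.
\end{theorem}

Stopping the sampler of Theorem~\ref{thm_upper} after a constant multiple of its expected cost shows that the worst-case complexity at error $\epsilon_0$ is $\Theta(r^{3/2}\kappa)$.

Two things make the lower bound difficult. The weights in Eq.~(\ref{eq_volume}) are polynomials of degree only $2r$, so their degree does not explain a cost of $r^{3/2}$. Also, each output has exponentially small probability on our instances, so a constant error lets the algorithm be entirely wrong about any given output. We address the first point by inserting anticommuting operators into the algorithm, in the spirit of the view of query algorithms as completely bounded forms~\cite{abp}. We address the second by an argument about the smallest eigenvalues of a Wishart matrix. The closest lower bounds are those of Childs~\cite{childs} and Augustino \emph{et al.}~\cite{augustino}, who obtain linear bounds for determinants in matrix query models by tracking the rank of Fourier frequencies. The height of a partition plays a similar role below. Height is at most $r$, and our additional factor $\sqrt r$ comes from a quantitative limit on how fast it can grow.

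The optimal quantum cost is below the classical one. \emph{Sample-and-query access}, the classical analogue of QRAM~\cite{tang}, provides the entries of $A$, the norms of $A$ and of its rows and columns, and samples of rows, columns, and entries weighted by squared magnitude.

\begin{theorem}\label{thm_classical}
A classical algorithm with sample-and-query access needs $\Omega(r^2)$ queries to sample within total variation distance $1/50$ of $\pi_r$ for all real matrices of rank $r$ and condition number at most $35$.
\end{theorem}

Section~\ref{sec_framework} presents the sampler and the lower bounds, with the longer proofs in the appendices. Section~\ref{sec_app} treats state read-out and general $k$-DPPs.

\section{Volume Sampling Framework}\label{sec_framework}

As in Ref.~\cite{zhang}, the matrix is given by two unitaries:
\begin{align}
V_A|0\>&=\sum_{i=1}^m\frac{\|A_i\|}{\|A\|_F}|i\>,\label{eq_V}\\
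U_A|i\>|0\>&=|i\>\sum_{j=1}^d\frac{A_{ij}}{\|A_i\|}|j\>\quad(A_i\neq0).\label{eq_U}
\end{align}
Here $A_i$ is the $i$-th row, and the blank state $|0\>$ is orthogonal to the index states. A query is a call to either unitary or its inverse, possibly controlled. Black-box access means that the algorithm sees $A$ only through these calls, and must work for all unitaries satisfying the two equations. Gates that do not depend on $A$ are arbitrary.

\subsection{Exact Basis Sampling}

Two queries prepare the state
\begin{equation}\label{eq_Astate}
|A\>=\sum_{i,j}\frac{A_{ij}}{\|A\|_F}|i\>|j\>=\sum_{i=1}^r\sqrt{\lambda_i}\,|u_i\>|w_i\>
\end{equation}
on a row register and a column register. In this Schmidt decomposition, $\lambda_i=\sigma_i^2/\|A\|_F^2$ for the singular values $\sigma_1\geq\cdots\geq\sigma_r$, and the $u_i$ are left singular vectors. For $J\subseteq[r]$, let $|u_J\>$ be the normalized antisymmetrization of $\bigotimes_{i\in J}|u_i\>$. Measuring its registers gives a set $S$ with probability $|\det\mathsf U_{SJ}|^2$, where $\mathsf U=(u_1,\ldots,u_r)$. The Cauchy-Binet formula gives
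\begin{equation}\label{eq_CB}
\det(A_SA_S^\dag)=\sum_{|J|=|S|}|\det\mathsf U_{SJ}|^2\prod_{i\in J}\sigma_i^2.
\end{equation}
In particular, measuring $|u_{[r]}\>$ samples $\pi_r$.

Suppose that we hold $j$ row registers. Append a blank row register, a blank column register, and a blank control. Let $W$ be the unitary that performs the following steps. It prepares $|A\>$ on the new pair and the uniform superposition of $0,\ldots,j$ on the control. For control value $a\geq1$, it applies $-{\rm SWAP}$ to row registers $a$ and $j+1$. It then undoes the preparation of the control. Let $\Pi_0$ project onto the states in which all three new registers are blank, and let $\Pi_1$ project onto those in which the control is blank. Put
\[
Q=W(2\Pi_0-I)W^\dag(I-2\Pi_1).
\]

\begin{algorithm}[H]
\caption{Growth Step}\label{alg_grow}
\begin{algorithmic}[1]
\Require Oracles $V_A,U_A$, and $j<r$ row registers.
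\Ensure $j+1$ row registers.
\State Append the three blank registers and apply $W$.
\For{$t=0,1,2,\ldots$}
\State Apply $Q^l$ for a uniform $l\in\{0,\ldots,\lceil(6/5)^t\rceil-1\}$.
\State Measure $\{\Pi_1,I-\Pi_1\}$. On outcome $\Pi_1$, discard the column and control registers and stop.
\EndFor
\end{algorithmic}
\end{algorithm}

The operator $Q$ does not reflect about the state of the old registers, so earlier steps never have to be repeated. The next lemma is proved in Appendix~\ref{app_grow}.

\begin{lemma}\label{lem_grow}
Let $|J|=j<r$ and $\tau_J=\sum_{i\notin J}\lambda_i$. On input $|u_J\>$, Algorithm~\ref{alg_grow} outputs the mixture of the states $|u_{J\cup\{i\}}\>$, $i\notin J$, with weights $\lambda_i/\tau_J$. It uses $O(\sqrt{(j+1)/\tau_J})$ expected queries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Start with no registers and run Algorithm~\ref{alg_grow} $r$ times. The result is exactly $|u_{[r]}\>$, which we measure. Since $\tau_J\geq(r-j)\lambda_r$, the expected cost is at most a constant times
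\[
\sum_{j=0}^{r-1}\sqrt{\frac{r}{(r-j)\lambda_r}}\leq\frac{2r\|A\|_F}{\sigma_r}\leq2r^{3/2}\kappa.\qedhere
\]
\end{proof}

\subsection{Quantum Lower Bound}

Fix an integer $K\geq16$, to be chosen later. Let $G$ be an $M\times n$ matrix of independent standard complex Gaussians, so that $\E|G_{ij}|^2=1$. Let $\hat G$ be $G$ with its rows normalized. The hard input depends on $\kappa$ as follows.

(a) If $2\leq\kappa<2\sqrt K$, put $n=r$, $M=Kn$, $\nu=1$, and $A=\hat G$.

(b) If $\kappa\geq2\sqrt K$, put $n=\lfloor r/(K+1)\rfloor$, $M=r-n$, and $\nu=1/\kappa$. Let $A$ have the $2M$ rows
\begin{equation}\label{eq_pairs}
\big(\sqrt{1-\nu^2}\,e_i,\ \pm\nu\hat G_i\big)\in\C^{M+n},\qquad i\in[M],
\end{equation}
where the $e_i$ are the standard basis vectors of $\C^M$.

For large $r$, both cases satisfy
\begin{equation}\label{eq_params}
Kn\leq M\leq2Kn,\quad n\geq\frac r{4K},\quad\nu\leq\frac{2\sqrt K}{\kappa}.
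\end{equation}
All rows of $A$ are unit vectors, so we take $V_A$ independent of $G$. We complete $U_A$ by reflections:
\begin{equation}\label{eq_reflection}
U_A=\sum_i|i\>\<i|\otimes\big(I-|b_i\>\<b_i|\big),\quad|b_i\>=|0\>-|A_i\>.
\end{equation}
It acts as the identity when the row register is blank.

Consider an algorithm that makes at most $T$ queries. From its output we extract a set $S\subseteq[M]$. In case (a), $S$ is the output itself. In case (b), it consists of those $i$ for which both rows in Eq.~(\ref{eq_pairs}) are selected. Let $p_S(G)$ be the probability of obtaining $S$. For $X\in\C^{n\times n}$, define
\begin{align}
F(X)&=\rho(X)\sum_{|S|=n}\E\big[p_S(G)\,\big|\,G_S=X\big],\label{eq_F}\\
\rho(X)&=\prod_{i=1}^n\frac{\|X_i\|^2}{n},\qquad g(X)=\frac{|\det X|^2}{n!}.\nonumber
\end{align}
The sum in Eq.~(\ref{eq_F}) is the density of the selected submatrix relative to the Gaussian measure. The factor $\rho$ restores the row lengths, which the algorithm cannot see. From now on, $X$ is a standard complex Gaussian matrix, and $\|\cdot\|_p$ is the corresponding $L^p$ norm. Terms $o(1)$ vanish as $n\to\infty$ with $K$ fixed, uniformly in $\kappa$.

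First, a correct algorithm has $F$ close to $g$. The proof is in Appendix~\ref{app_accuracy}.

\begin{lemma}\label{lem_accuracy}
If the algorithm has total variation error at most $\epsilon$ whenever $A$ has rank $r$ and condition number at most $\kappa$, then
\[
\|F-g\|_1\leq2\epsilon+(K-1)^{-1/2}+o(1).
\]
\end{lemma}

Next we bound certain derivatives of $F$. Put $h=\lceil n/2\rceil$. Let $\partial_{ij}=\partial/\partial X_{ij}$ be the Wirtinger derivative, which treats $\bar X$ as constant. For $\cI,\cJ\subseteq[n]$ of size $h$, let
\[
D_{\cI\cJ}=\det(\partial_{ij})_{i\in\cI,\,j\in\cJ}.
\]

\begin{lemma}\label{lem_derivative}
For every $T$-query algorithm and all $\cI,\cJ$,
\[
\|D_{\cI\cJ}F\|_2\leq2\binom Mn\frac{(6\nu T+\sqrt n)^h}{h!}.
\]
\end{lemma}

This is the only step that uses the bound on the number of queries. Its proof, in Appendix~\ref{app_derivative}, produces all the signs in the determinant with fermionic creation operators, which have norm one.

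We now pass to the eigenvalues $x_1<\cdots<x_n$ of $X^\dag X$. Their density is~\cite{forrester}
\begin{equation}\label{eq_LUE}
\gamma_0(x)=\mathcal Z^{-1}\Delta(x)^2e^{-\sum_ix_i},
\end{equation}
where $\Delta$ is the Vandermonde determinant. Note that $g=x_1\cdots x_n/n!$. Let $L_l$ be the Laguerre polynomials, which satisfy $L_l(0)=1$ and form an orthonormal basis for the weight $e^{-s}$ on $[0,\infty)$. For a partition $\mu_1\geq\cdots\geq\mu_n\geq0$, put
\begin{equation}\label{eq_Lmu}
\cL_\mu(x)=\frac{\det[L_{\mu_i+n-i}(x_j)]_{i,j}}{\det[L_{n-i}(x_j)]_{i,j}}.
\end{equation}
The denominator is proportional to $\Delta(x)$, so these symmetric polynomials form an orthonormal basis of $L^2(\gamma_0)$. The \emph{height} $\ell(\mu)$ is the number of nonzero parts of $\mu$. The Capelli identity turns Lemma~\ref{lem_derivative} into a bound on the components of large height; see Appendix~\ref{app_capelli}.

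\begin{lemma}\label{lem_capelli}
The coefficients $c_\mu=\E[F\cL_\mu]$ satisfy
\[
\sum_{\ell(\mu)\geq h}c_\mu^2\leq\frac1{h!}\sum_{\cI,\cJ}\|D_{\cI\cJ}F\|_2^2.
\]
\end{lemma}

The last ingredient says that the components of large height cannot be omitted, even in an $L^1$ approximation with constant error. Its proof is in Appendix~\ref{app_edge}.

\begin{lemma}\label{lem_edge}
There is an absolute constant $\delta>0$ such that, for $n\geq28$, every finite linear combination $f_0$ of the $\cL_\mu$ with $\ell(\mu)<h$ satisfies $\|g-f_0\|_1\geq\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Choose $K$ with $(K-1)^{-1/2}\leq\delta/4$, and put $\epsilon_0=\delta/8$. Let $f=\E[F\,|\,x]=\sum_\mu c_\mu\cL_\mu$. Since $g$ depends only on $x$, Lemma~\ref{lem_accuracy} gives $\|f-g\|_1\leq\delta/2+o(1)$.

Split $f=f_{\rm low}+f_{\rm high}$, where $f_{\rm high}$ contains the terms of height at least $h$. The function $f_{\rm low}$ is an $L^2$ limit of the combinations in Lemma~\ref{lem_edge}, so $\|g-f_{\rm low}\|_1\geq\delta$. For large $n$ it follows that
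\[
\|f_{\rm high}\|_2\geq\|f_{\rm high}\|_1\geq\delta/4.
\]
On the other hand, Lemmas~\ref{lem_derivative} and \ref{lem_capelli} give
\begin{align*}
\|f_{\rm high}\|_2&\leq2\binom nh\binom Mn\frac{(6\nu T+\sqrt n)^h}{(h!)^{3/2}}\\
&\leq2\Big[2^{4K+2}(2e/n)^{3/2}(6\nu T+\sqrt n)\Big]^h.
\end{align*}
Here we used $n+M\leq(4K+2)h$ and $h!\geq(n/2e)^h$. The bracket must therefore be at least $1/2$ for large $n$. Thus $\nu T=\Omega(n^{3/2})$, and Eq.~(\ref{eq_params}) gives $T=\Omega(r^{3/2}\kappa)$.
\end{proof}

Theorem~\ref{thm_lower} also applies to preparing the Slater determinant $|u_{[r]}\>$ within trace distance $\epsilon_0$, because measuring that state samples $\pi_r$.

\subsection{Classical Lower Bound}

If $A$ has $r+1$ rows and $r$ independent columns, then $\pi_r$ omits one row. By Cramer's rule, it omits row $i$ with probability $|z_i|^2/\|z\|^2$, where $z$ spans the kernel of $A^T$. Volume sampling therefore includes sampling from the solution of a linear system. For that problem, Chakrabarti \emph{et al.}~\cite{chakrabarti} proved a classical lower bound of order $r^2/\log r$ at constant condition number, by an argument related to Fourier sampling~\cite{ac}. Appendix~\ref{app_classical} proves Theorem~\ref{thm_classical} with a variant of their matrices and a different test function, which avoids the logarithm.

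\section{Applications}\label{sec_app}

\subsection{State read-out}

Let $C_S$ be the Gram matrix of the normalized rows of a basis $S$. For real $A$ and a real state $|v\>$ in its row space, Theorem~4 of Ref.~\cite{zhang} finds the coefficients of $|v\>$ in this basis, up to a global sign, so that the described vector has $\ell^2$ error $\epsilon$. It uses $O(r^4\epsilon^{-2})$ copies of $|v\>$ and $O(r^{10}\sigma_{\min}^{-4}(C_S)\epsilon^{-2})$ queries.

The usual calculation for volume sampling~\cite{avron} controls $C_S$. We have
\[
{\rm Tr}\,C_S^{-1}=\sum_{i\in S}\|A_i\|^2\,\frac{\det(A_{S\setminus i}A_{S\setminus i}^\dag)}{\det(A_SA_S^\dag)}.
\]
Average over $\pi_r$, let $i$ and $S\setminus i$ range independently, and apply Eq.~(\ref{eq_CB}). This gives
\[
\E\,{\rm Tr}\,C_S^{-1}\leq\|A\|_F^2\sum_{i=1}^r\sigma_i^{-2}\leq r^2\kappa^2.
\]
Markov's inequality now answers the question of Ref.~\cite{zhang}.

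\begin{corollary}
With probability at least $9/10$, the basis from Theorem~\ref{thm_upper} has $\sigma_{\min}(C_S)\geq1/(10r^2\kappa^2)$. In that event, for real $A$ with known $r$ and $\kappa$, a real state in the row space can be read out with $O(r^4\epsilon^{-2})$ copies and $O(r^{18}\kappa^8\epsilon^{-2})$ further queries.
\end{corollary}

The exponents of the second stage are inherited from Ref.~\cite{zhang}, and we do not claim that they are optimal.

\subsection{Determinantal point processes}

Each query in Algorithm~\ref{alg_grow} comes with polylogarithmically many gates and $O(1)$ \emph{addressed swaps}, which exchange a fixed register with the register named by a control. In the running times below, we charge polylogarithmic cost for a QRAM query and for an addressed swap, as in the random access model of Ref.~\cite{ambainis}. We also assume exact arithmetic and rotations. The notation $\tilde O$ hides logarithms of the dimensions.

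\begin{corollary}\label{cor_dpp}
Let $\mathsf L$ be any positive semidefinite $m\times m$ matrix of rank at least $k$. In this model, after classical preprocessing that stores its eigendecomposition in QRAM, each exact sample of the $k$-DPP $\Pr(S)\propto\det\mathsf L_{SS}$ takes expected time $\tilde O(k^{3/2})$.
\end{corollary}

\begin{proof}
Write $\mathsf L=AA^\dag$. By Eq.~(\ref{eq_CB}), it suffices to draw a $k$-set $J$ with probability proportional to $\prod_{i\in J}\sigma_i^2$ and then measure $|u_J\>$. During preprocessing, tabulate the elementary symmetric polynomials of every prefix of $(\sigma_i^2)$. They give the distribution function of the largest element of $J$, then that of the next largest, and so on. Thus $k$ binary searches draw $J$.

Write $J$ into QRAM. The state $k^{-1/2}\sum_{i\in J}|u_i\>|i\>$ can then be prepared with $O(1)$ queries. It has the form of Eq.~(\ref{eq_Astate}) with rank $k$ and condition number one. Algorithm~\ref{alg_grow} uses the oracles only to prepare this state, so Theorem~\ref{thm_upper} applies.
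\end{proof}

This is below the classical per-sample time $\tilde O(k^\omega)$ of Ref.~\cite{alv} for every possible value of $\omega$. The eigendecomposition can be avoided at a cost that depends on the tail of the spectrum.

\begin{corollary}\label{cor_k}
For $A\in\C^{m\times d}$ and $1\leq k\leq r$, let $\eta=\sum_{i\geq k}\sigma_i^2/\|A\|_F^2$. For $0<\epsilon\leq1/2$, a sample within total variation distance $\epsilon$ of $\pi_k$ takes
\[
O\big(k^{3/2}\eta^{-1/2}\log(k/\epsilon)\big)
\]
expected queries to $V_A$ and $U_A$.
\end{corollary}

The proof, in Appendix~\ref{app_k}, runs the basis-exchange walk~\cite{aor} on the singular vectors without identifying any of them. No spectral gap is needed.

\section{Conclusion and discussion}

We have shown that volume sampling a row basis of a complex matrix takes $\Theta(r^{3/2}\kappa)$ black-box state-preparation queries, for $\kappa\geq2$ and sufficiently small constant error. At constant $\kappa$, this is less than the $r^2$ entries of the selected Gram matrix, and less than any classical algorithm with sample-and-query access needs in the worst case.

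The quantum lower bound has three limitations. Its instances are complex, since Lemma~\ref{lem_edge} relies on the determinantal form of Eq.~(\ref{eq_Lmu}), and the real case remains open. It does not cover algorithms that can also query the digits of individual entries. Finally, it concerns the distribution $\pi_r$, and does not rule out a faster way to find some other basis. Lemmas~\ref{lem_derivative} and \ref{lem_capelli} hold for every query algorithm on our instances, so they may be useful for other matrix problems.

\appendix

\section{Proof of Lemma~\ref{lem_grow}}\label{app_grow}

\begin{proof}
Let $\Lambda=(I-\sum_{a=1}^j{\rm SWAP}_{a,j+1})/(j+1)$. On states that are antisymmetric in the first $j$ row registers, $\Lambda$ is the projector onto states that are antisymmetric in all $j+1$. Hence $\Lambda|u_J\>|u_i\>$ vanishes for $i\in J$, and equals $\pm|u_{J\cup\{i\}}\>/\sqrt{j+1}$ otherwise.

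Put $|\psi\>=W|u_J\>|0,0,0\>$. By the definition of $W$,
\begin{align}
\Pi_1|\psi\>&=(\Lambda|u_J\>|A\>)|0\>\nonumber\\
&=\sum_{i\notin J}\pm\sqrt{\frac{\lambda_i}{j+1}}\,|u_{J\cup\{i\}}\>|w_i\>|0\>.\label{eq_good}
\end{align}
Its squared norm is $p=\tau_J/(j+1)$. Contracting the new pair of registers with $\<A|$ gives $\<A|\Lambda^2|A\>|u_J\>=p|u_J\>$. Therefore
\[
W\Pi_0W^\dag\,\Pi_1|\psi\>=p|\psi\>.
\]
So $W\Pi_0W^\dag$ acts as $|\psi\>\<\psi|$ on the span of $|\psi\>$ and $\Pi_1|\psi\>$.

If $j=0$, then $p=1$ and the first measurement succeeds. Otherwise $0<p\leq1/2$. In that case $Q$ rotates the real span of the two vectors by $2\theta$, where $\sin^2\theta=p$. A failed measurement leaves the state in this plane. A successful one leaves exactly the normalized state in Eq.~(\ref{eq_good}). The $w_i$ are orthonormal, so discarding the column register gives the stated mixture.

We bound the cost as in Ref.~\cite{bbht}. A round with $N=\lceil(6/5)^t\rceil$ that starts at any angle $\phi$ succeeds with probability
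\[
\frac1N\sum_{l=0}^{N-1}\sin^2(\phi+2l\theta)\geq\frac12-\frac1{2N\sin2\theta}.
\]
This is at least $1/4$ once $N\geq2/\sin2\theta$. Since $(6/5)(3/4)<1$, the expected total cost is $O(1/\sin2\theta)=O(p^{-1/2})$.
\end{proof}

\section{Proof of Lemma~\ref{lem_accuracy}}\label{app_accuracy}

\begin{proof}
We first check the promise. With probability $1-o(1)$, every row of $G$ has length $(1+o(1))\sqrt n$, and every singular value of $G/\sqrt n$ is within $1+o(1)$ of $\sqrt{M/n}$~\cite{bai}. In case (a), the condition number is then at most $5/3+o(1)\leq2$. In case (b), the eigenvalues of $\hat G^\dag\hat G$ lie in $[1,4K]$, and
\[
\tfrac12A^\dag A=(1-\nu^2)I_M\oplus\nu^2\hat G^\dag\hat G
\]
has its spectrum in $[\nu^2,1]$. So the promise holds with probability $1-o(1)$ in both cases.

Let $\hat Z=\det(\hat G^\dag\hat G)$. Under exact volume sampling, the extracted set $S$ has probability $|\det\hat G_S|^2/\hat Z$. This is immediate in case (a). In case (b), a basis contains at least one row from each pair, so it contains both rows for exactly $n$ pairs. Subtracting one row from the other within these pairs shows that its squared determinant is $(1-\nu^2)^M(4\nu^2)^n|\det\hat G_S|^2$. Each $S$ comes from $2^{M-n}$ choices of rows, which proves the claim. Hence
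\begin{equation}\label{eq_TV}
\E\sum_S\left|p_S-\frac{|\det\hat G_S|^2}{\hat Z}\right|\leq2\epsilon+o(1).
\end{equation}

The row lengths of $G$ are independent of $\hat G$. Moreover, $\E\rho(G_S)=1$ and
\[
|\det G_S|^2=n^n\rho(G_S)|\det\hat G_S|^2.
\]
Put $Z=\det(G^\dag G)$. By Cauchy-Binet, $\E[Z\,|\,\hat G]=n^n\hat Z$ and $\E\hat Z=\binom Mn n!/n^n$. The variable $Z$ is a product of independent Gamma variables with shapes $M-n+1,\ldots,M$. Therefore
\[
{\rm Var}\frac{\hat Z}{\E\hat Z}\leq{\rm Var}\frac Z{\E Z}=\frac n{M-n+1}\leq\frac1{K-1}.
\]
Replacing $\hat Z$ by $\E\hat Z$ in Eq.~(\ref{eq_TV}) thus adds at most $\E|1-\hat Z/\E\hat Z|\leq(K-1)^{-1/2}$.

The same identities show that Eq.~(\ref{eq_F}) gives exactly $g$ when $p_S$ is replaced by $|\det\hat G_S|^2/\E\hat Z$. Consequently,
\[
\|F-g\|_1\leq\sum_S\E\left[\rho(G_S)\left|p_S-\frac{|\det\hat G_S|^2}{\E\hat Z}\right|\right].
\]
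The factor $\rho(G_S)$ has mean one and is independent of the other factor, which depends only on $\hat G$. It can be dropped, and the lemma follows.
\end{proof}

\section{Proof of Lemma~\ref{lem_derivative}}\label{app_derivative}

\begin{proof}
Fix $S$ and the rows of $G$ outside $S$. Regard $\Phi=\rho\,p_S$ as a function of $X=G_S$. After deferring measurements, we can write
\[
\Phi(X)=\<0|B_N\cdots B_1|0\>.
\]
At most $2T$ of the factors $B_t$ are calls to the self-inverse oracle in Eq.~(\ref{eq_reflection}), possibly controlled. Another $n$ are the scalars $\|X_i\|^2/n$. The rest are contractions that do not depend on $X$. Each factor is a sum of terms that depend on at most one row of $X$. Thus
\begin{equation}\label{eq_onerow}
\partial_{ij}\partial_{i'j'}B_t=0\qquad\text{for }i\neq i'.
\end{equation}
We first evaluate derivatives at a point where every row has length $\sqrt n$. There all $\|B_t\|\leq1$.

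Let $\alpha_1,\ldots,\alpha_n$ and $\beta_1,\ldots,\beta_n$ be fermionic creation operators on two separate Fock spaces. For $\cI=\{i_1<\cdots<i_h\}$ put $|\cI\>=\alpha_{i_h}\cdots\alpha_{i_1}|\emptyset\>$, and define $|\cJ\>$ in the same way with the $\beta_j$. Let
\[
\dot B_t=\sum_{i,j}\partial_{ij}B_t\otimes\alpha_i\otimes\beta_j.
\]
For $H\subseteq[N]$, put $B_t^H=\dot B_t$ if $t\in H$, and $B_t^H=B_t\otimes I\otimes I$ otherwise. We claim that
\begin{equation}\label{eq_insertion}
D_{\cI\cJ}\Phi=\sum_{|H|=h}\<0,\cI,\cJ|B_N^H\cdots B_1^H|0,\emptyset,\emptyset\>.
\end{equation}
Each monomial of $D_{\cI\cJ}$ differentiates $h$ distinct rows. By the product rule and Eq.~(\ref{eq_onerow}), its derivatives fall on $h$ distinct factors, which form a set $H$. For fixed $H$, a term is specified by an ordering of $\cI$ and an ordering of $\cJ$ along $H$. Its sign in the determinant is the product of the signs of these orderings. The two Fock spaces supply exactly these signs, and give zero for all other index sequences. This proves Eq.~(\ref{eq_insertion}).

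We now bound the norms of the $\dot B_t$, using
\[
\Big\|\sum_jz_j\beta_j\Big\|=\|z\|,\qquad\Big\|\sum_j|j\>\otimes\beta_j\Big\|\leq\sqrt n.
\]
A scalar factor has derivatives $\bar X_{ij}/n$, so it has $\|\dot B_t\|=n^{-1/2}$. For an oracle call, $\dot B_t$ is block diagonal in the row register. Consider a block that depends on $X_i$, and put $v=X_i/\|X_i\|$. Then
\begin{align*}
\partial_{ij}|v\>&=n^{-1/2}\big(|j\>-\tfrac12\bar v_j|v\>\big),\\
\partial_{ij}\<v|&=-\tfrac12n^{-1/2}\bar v_j\<v|.
\end{align*}
The vector $|b\>$ of this block has norm $\sqrt2$, and it depends on $X$ only through a summand $\pm\nu|v\>$. Hence
\[
\Big\|\sum_j\partial_{ij}(|b\>\<b|)\otimes\beta_j\Big\|\leq\sqrt2\,\nu(1+n^{-1/2})\leq3\nu.
\]
It follows that $\sum_t\|\dot B_t\|\leq6\nu T+\sqrt n$. By Eq.~(\ref{eq_insertion}),
\[
|D_{\cI\cJ}\Phi|\leq\sum_{|H|=h}\prod_{t\in H}\|\dot B_t\|\leq\frac{(6\nu T+\sqrt n)^h}{h!}.
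\]

The function $\Phi$ is homogeneous of degree two under positive scaling of each row. At a general point, the last bound is therefore multiplied by
\[
\prod_{i\in\cI}\frac{\|X_i\|}{\sqrt n}\prod_{i\notin\cI}\frac{\|X_i\|^2}n.
\]
This product has $L^2$ norm at most $(1+1/n)^{n/2}<2$.

Homogeneity also gives the regularity that we need. Set $\Phi=0$ when a row vanishes. Away from such points $\Phi$ is smooth. Every derivative that involves each row at most once is homogeneous of degree one or two in each row. It therefore extends continuously to all $X$ and has polynomial growth, uniformly in the rows outside $S$. We may thus average over those rows under the derivative, and $F$ has the same regularity. Summing over the $\binom Mn$ sets $S$ completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem_capelli}}\label{app_capelli}

We use the following form of the Capelli identity~\cite{howe,oo}. Let $\varrho_\mu$ be the irreducible polynomial representation of $GL_n(\C)$ with highest weight $\mu$. Every matrix coefficient of $\varrho_\mu(X)$ is an eigenfunction of
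\[
\mathcal C_h=\sum_{|\cI|=|\cJ|=h}\det(X_{\cI\cJ})\,D_{\cI\cJ}
\]
with eigenvalue
\begin{equation}\label{eq_capelli}
e_h^*(\mu)=\sum_{i_1<\cdots<i_h}\ \prod_{a=1}^h(\mu_{i_a}+h-a).
\end{equation}
All terms of this sum are nonnegative. If $\ell(\mu)\geq h$, the term with $i_a=a$ is at least $h!$.

\begin{proof}
In the Gaussian $L^2$ space, the adjoint of $\partial_{ij}$ is $\partial_{ij}^*=X_{ij}-\bar\partial_{ij}$. The Wick ordering map $\cW=\exp(-\sum_{i,j}\partial_{ij}\bar\partial_{ij})$ acts on polynomials in $X$ and $\bar X$. It commutes with $\partial_{ij}$ and satisfies $\cW X_{ij}=\partial_{ij}^*\cW$. Hence
\begin{equation}\label{eq_intertwine}
\sum_{\cI,\cJ}D_{\cI\cJ}^*D_{\cI\cJ}\,\cW=\cW\,\mathcal C_h.
\end{equation}
For homogeneous $P$, the Hermite polynomial $\cW P$ is the unique polynomial with leading part $P$ that is orthogonal to all polynomials of lower degree.

By Eq.~(\ref{eq_Lmu}), the leading part of $\cL_\mu$ is a nonzero multiple of the Schur polynomial $s_\mu(x)$. So the $\cL_{\mu'}$ with $|\mu'|<|\mu|$ span the symmetric polynomials of degree below $|\mu|$, and $\cL_\mu$ is orthogonal to them. Take any polynomial in $X,\bar X$ of degree below $2|\mu|$. Its average over left and right multiplication of $X$ by unitaries is a symmetric polynomial in $x$ of degree below $|\mu|$. Thus it is orthogonal to $\cL_\mu$ as well. We conclude that $\cL_\mu$ is a multiple of $\cW s_\mu(X^\dag X)$.

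With $\bar X$ held fixed, $s_\mu(X^\dag X)={\rm Tr}[\varrho_\mu(X^\dag)\varrho_\mu(X)]$ is a linear combination of matrix coefficients of $\varrho_\mu(X)$. Equations~(\ref{eq_capelli}) and (\ref{eq_intertwine}) give
\[
\sum_{\cI,\cJ}D_{\cI\cJ}^*D_{\cI\cJ}\cL_\mu=e_h^*(\mu)\cL_\mu.
\]
Write $\mathbf D$ for the vector of all the $D_{\cI\cJ}$. The vectors $\mathbf D\cL_\mu/\sqrt{e_h^*(\mu)}$ with $\ell(\mu)\geq h$ are then orthonormal. The regularity established in Appendix~\ref{app_derivative} permits integration by parts, one row at a time, so $\<\mathbf D\cL_\mu,\mathbf DF\>=e_h^*(\mu)c_\mu$. Bessel's inequality gives
\[
\|\mathbf DF\|_2^2\geq\sum_{\ell(\mu)\geq h}e_h^*(\mu)c_\mu^2\geq h!\sum_{\ell(\mu)\geq h}c_\mu^2.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem_edge}}\label{app_edge}

We will find an interpolation identity that holds for functions of small height and fails for $g$, and then average it. The averaging needs an estimate on a random characteristic polynomial, which we prove first. Throughout, $C$ denotes absolute constants whose value may change.

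Let $\gamma_a$ be the eigenvalue density of $Y^\dag Y$ for an $(n+a)\times n$ standard complex Gaussian matrix $Y$. Write $\E_a$ for the corresponding expectation. This density is proportional to $(x_1\cdots x_n)^a\gamma_0$. In particular,
\[
\gamma_1=g\gamma_0,\qquad\gamma_2=\frac{(x_1\cdots x_n)^2}{n!(n+1)!}\gamma_0.
\]
We use two classical facts~\cite{forrester,dlmf}:
\begin{align}
\E_0\prod_{i}(z-x_i)(w-x_i)&=(n!)^2\sum_{l=0}^nL_l(z)L_l(w),\label{eq_CD}\\
\Big|\frac{d^a}{ds^a}L_l(s)\Big|&\leq\binom la e^{s/2}\quad(s\geq0).\label{eq_Lbound}
\end{align}
Put $R_x(z)=\prod_i(1-z/x_i)$.

\begin{lemma}\label{lem_good}
With probability at least $1/2$ under $\gamma_1$, we have $\sum_i1/x_i\leq4n$ and
\[
|R_x'(s)|\leq Cn(1+ns)^4e^{s/2}\qquad\text{for all }s\geq0.
\]
\end{lemma}

\begin{proof}
The sum $\sum_i\prod_{j\neq i}x_j$ equals the sum of the squared moduli of the $n^2$ minors of $X$ of order $n-1$. Hence $\E_1\sum_i1/x_i=n^2(n-1)!/n!=n$. By Markov's inequality, the first bound holds with probability at least $3/4$.

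Couple $x\sim\gamma_1$ with $t\sim\gamma_2$ by appending a Gaussian row to $Y$. Almost surely $x_1<t_1<x_2<\cdots<x_n<t_n$. Equation~(\ref{eq_CD}) gives
\[
\E_2R_t(z)R_t(w)=\frac1{n+1}\sum_{l=0}^nL_l(z)L_l(w).
\]
Differentiate $a$ times in each variable and use Eq.~(\ref{eq_Lbound}). By Cauchy-Schwarz, $\E_2|R_t^{(a)}(s)|\leq n^ae^{s/2}$ for $s\geq0$. For an integer $l\geq0$, let $\Xi_l$ be the maximum of $|R_t|$ on the disc $|z-l/n|\leq4/n$. Taylor expansion gives $\E_2\Xi_l\leq e^4e^{l/(2n)}$. By Markov's inequality and a union bound, with probability at least $3/4$,
\begin{equation}\label{eq_discs}
\Xi_l\leq8e^4(1+l)^2e^{l/(2n)}\qquad\text{for all }l\geq0.
\end{equation}

Assume that both events hold. Partial fractions give
\[
R_x(z)=\Big(1-\frac z{x_1}\Big)\sum_{j=1}^n\omega_j\frac{R_t(z)}{1-z/t_j},
\]
where
\[
\omega_j=\frac{\prod_{i\geq2}(1-t_j/x_i)}{\prod_{i\neq j}(1-t_j/t_i)}.
\]
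By interlacing, the numerator and denominator both have sign $(-1)^{j-1}$, so $\omega_j>0$. Setting $z=0$ shows that $\sum_j\omega_j=1$.

Fix $l$ and $j$. One of the two circles of radius $2/n$ and $4/n$ about $l/n$ stays at distance at least $1/n$ from $t_j$. On that circle,
\[
\frac1{|1-z/t_j|}=\Big|1+\frac z{t_j-z}\Big|\leq1+n|z|\leq5+l.
\]
By the maximum principle, the polynomial $R_t(z)/(1-z/t_j)$ has modulus at most $(5+l)\Xi_l$ on the disc $|z-l/n|\leq2/n$. On this disc we also have $|1-z/x_1|\leq9+4l$, since $1/x_1\leq4n$. Equation~(\ref{eq_discs}) therefore gives $|R_x(z)|\leq C(1+l)^4e^{l/(2n)}$ there. For $s\geq0$, take $l=\lfloor ns\rfloor$ and apply Cauchy's estimate on the circle of radius $1/n$ about $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_edge}]
\textit{A polynomial concentrated near zero.} Let $b=\lfloor n/14\rfloor$ and $q_0(s)=(1-L_b(s))/(bs)$. This is a polynomial of degree $b-1$ with $q_0(0)=1$. Equation~(\ref{eq_Lbound}) with $a=0,1$ gives
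\[
|q_0(s)|\leq\min\{1,2/(bs)\}\,e^{s/2}\qquad(s>0).
\]
Hence $q(s)=q_0(s/7)^7$ has degree at most $n-h$ and satisfies
\begin{equation}\label{eq_q}
q(0)=1,\qquad|q(s)|\leq C(1+ns)^{-7}e^{s/2}\quad(s\geq0).
\end{equation}

\textit{The identity.} Take $0<y_0<\cdots<y_n$. Let $P_y(z)=\prod_j(z-y_j)$, and let $y^{(j)}$ be $y$ with $y_j$ removed. If $\ell(\mu)<h$, the indices $\mu_i+n-i$ include $0,1,\ldots,n-h$. So $q$ is a linear combination of the $n$ polynomials $L_{\mu_i+n-i}$. Evaluate these polynomials and $q$ at the $n+1$ points of $y$. The resulting matrix is singular. Expanding its determinant along the row of $q$ and dividing by $\Delta(y)$ gives
\[
\sum_{j=0}^n\frac{q(y_j)\,\cL_\mu(y^{(j)})}{P_y'(y_j)}=0.
\]
The same holds for $f_0$ by linearity. For $g$, Lagrange interpolation of $q$ at zero gives
\[
\sum_{j=0}^n\frac{q(y_j)\,g(y^{(j)})}{P_y'(y_j)}=\frac{(-1)^nq(0)}{n!}.
\]
Writing $u=g-f_0$, we obtain
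\begin{equation}\label{eq_pointwise}
\frac1{n!}\leq\sum_{j=0}^n\frac{|q(y_j)|\,|u(y^{(j)})|}{|P_y'(y_j)|}.
\end{equation}

\textit{Averaging.} Let $\zeta(s)=n/(1+ns)^2$, which is a probability density on $(0,\infty)$. Define
\begin{align*}
\Gamma(y)&=\max_j\frac{|q(y_j)P_y'(y_j)|\,e^{-y_j}}{\zeta(y_j)}>0,\\
\chi(y)&=\mathcal Z^{-1}\Delta(y)^2e^{-\sum_jy_j},
\end{align*}
with $\mathcal Z$ as in Eq.~(\ref{eq_LUE}). For every $j$ we have
\[
\chi(y)=\gamma_0(y^{(j)})P_y'(y_j)^2e^{-y_j}.
\]
Multiplying Eq.~(\ref{eq_pointwise}) by $\chi/\Gamma$ therefore gives
\[
\frac{\chi(y)}{n!\,\Gamma(y)}\leq\sum_j\zeta(y_j)\,\gamma_0(y^{(j)})\,|u(y^{(j)})|.
\]
Up to null sets, the map $(y,j)\mapsto(y_j,y^{(j)})$ is a measure-preserving bijection onto the pairs $(s,x)$ with $s>0$ and $x$ ordered. Integrating over ordered $y$ yields
\begin{equation}\label{eq_integrated}
\|u\|_1\geq\int\frac{\chi(y)}{n!\,\Gamma(y)}\,dy.
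\end{equation}

Restrict the integral to $y=(s,x_1,\ldots,x_n)$, where $x$ satisfies the two bounds of Lemma~\ref{lem_good} and $0<s<1/(8n)$. Then $s<x_1$, and $1\geq R_x(s)\geq1-s\sum_i1/x_i\geq1/2$. We have
\begin{align*}
|P_y'(s)|&=n!\,g(x)R_x(s),\\
|P_y'(x_j)|&=n!\,g(x)(x_j-s)|R_x'(x_j)|\\
&\leq C\,n!\,g(x)(1+nx_j)^5e^{x_j/2}.
\end{align*}
Together with Eq.~(\ref{eq_q}), these give $\Gamma(y)\leq C\,n!\,g(x)/n$. They also give $\chi(y)\geq\gamma_0(x)(n!\,g(x))^2/(4e)$. So the integrand in Eq.~(\ref{eq_integrated}) is at least $n\gamma_1(x)/(4eC)$. The range of $s$ has length $1/(8n)$, and the allowed $x$ have $\gamma_1$-measure at least $1/2$. Hence $\|u\|_1\geq1/(64eC)$.
\end{proof}

\section{Proof of Theorem~\ref{thm_classical}}\label{app_classical}

\begin{proof}
Let $n$ be the largest power of two with $3n\leq r$. We construct a matrix of rank $3n$. Its direct sum with an identity block, whose rows belong to every basis, has rank $r$.

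Let $Y\in\{\pm1\}^{n\times n}$ be uniformly random. Let $H$ be the normalized Hadamard matrix, and let $v=n^{-1/2}(1,\ldots,1)^T$. Put
\[
A^T=\begin{pmatrix}-v&I&0&0\\0&-Y/\sqrt n&I&0\\0&0&-H&I\end{pmatrix}.
\]
With probability $1-o(1)$ we have $\|Y\|\leq3\sqrt n$~\cite{bai}. Then $\|A\|\leq5$, and the square matrix formed by the last three block columns of $A^T$ has an inverse of norm at most $7$. Thus $\kappa\leq35$. The magnitudes of the entries do not depend on $Y$, so each classical query reveals at most one sign.

The kernel of $A^T$ is spanned by
\[
z=(1,\ v,\ Yv/\sqrt n,\ HYv/\sqrt n).
\]
The $j$-th coordinate of the last block is $\xi_j/\sqrt n$, where $\xi_j=n^{-1}\sum_{a,b}\pm Y_{ab}$ with fixed signs. Put $s=n^{-1}\sum_j\xi_j^2=\|Yv\|^2/n$. Then $\|z\|^2=2+2s$, $\E s=1$, and ${\rm Var}\,s\leq2/n$.

Give an output the score $\cos(2\xi_j)+e^{-3/2}$ if it omits precisely the $j$-th row of the last block. Give every other output the score zero. All scores lie in an interval of length two.

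Exact sampling omits this row with probability $\xi_j^2/(n(2+2s))$. Replacing $2+2s$ by $4$ changes the expected score by $O(\E|s-1|)=o(1)$. Each $\xi_j$ has the same law, which has bounded fourth moment and tends to the standard normal law. A standard normal $\xi$ satisfies $\E[\xi^2\cos2\xi]=-3e^{-2}$. The expected score of the exact sampler therefore tends to
\[
\tfrac14\big(e^{-3/2}-3e^{-2}\big)<-0.045.
\]

Now consider an algorithm that makes at most $n^2/4$ queries. Condition on its randomness and on all the answers it receives. Its output is then fixed, and at least $3n^2/4$ signs remain independent and uniform. For the output index $j$,
\[
|\E\cos(2\xi_j)|\leq\cos(2/n)^{3n^2/4}\leq e^{-3/2}.
\]
So its expected score is nonnegative. Its total variation error, averaged over $Y$, is at least $0.0225-o(1)$. For large $n$, the error must exceed $1/50$ on some input with $\kappa\leq35$.
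\end{proof}

\section{Proof of Corollary~\ref{cor_k}}\label{app_k}

\begin{proof}
Run Algorithm~\ref{alg_grow} $k$ times. Then repeat the following $\lceil k\ln(k/\epsilon)\rceil$ times: discard the last row register and run Algorithm~\ref{alg_grow} once. Finally, measure the $k$ registers. Every growth step has $|J|\leq k-1$ and $\tau_J\geq\eta$, so Lemma~\ref{lem_grow} gives the stated cost.

Discarding one register of $|u_J\>$ leaves the uniform mixture of the states $|u_{J\setminus\{i\}}\>$, $i\in J$. The state is therefore always a mixture of Slater determinants. Its label $J$ follows a Markov chain that deletes a uniform element and then adds an absent element $i$ with probability proportional to $\lambda_i$. This chain is reversible for the weights $\prod_{i\in J}\lambda_i$. By Eq.~(\ref{eq_CB}), measuring the stationary mixture gives $\pi_k$.

To bound the mixing time, couple two chains at $J_0\cup\{a\}$ and $J_0\cup\{b\}$. With probability $1/k$ they delete $a$ and $b$, and then add the same element. Otherwise they delete the same $c\in J_0$. Let $O$ be the complement of $(J_0\setminus\{c\})\cup\{a,b\}$ in $[r]$. The first chain adds either $b$ or a $\lambda$-weighted element of $O$. The second adds either $a$ or such an element. Use the same element of $O$ for both. In all four cases, the new sets differ by at most one exchange.

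The expected exchange distance thus contracts by a factor $1-1/k$. Path coupling~\cite{bubley} bounds the total variation distance from stationarity after $t$ steps by $k(1-1/k)^t$, which is at most $\epsilon$ for our choice of $t$.
\end{proof}

\end{document}
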